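# Polynomial oracle complexity for a class of bilevel equilibrium problems with a fixed condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality with a strongly monotone Lipschitz operator on $\mathbb R^n$, of condition number $\kappa$, over the solution set of an equilibrium problem. The equilibrium problem has a compact convex feasible set, and its bifunction is Lipschitz, convex in the second variable and pseudomonotone with respect to its solution set. We give a deterministic algorithm that reduces the gaps of both levels to $\varepsilon$ with $e^{O(\kappa)}n^2\log^2(n/\varepsilon)$ queries to the bifunction, for normalized data and in exact arithmetic. No error bound is assumed. We also prove that the exponential dependence on $\kappa$ is necessary in this class: randomized algorithms need $e^{\Omega(\kappa)}$ queries already in dimension $O(\kappa^4)$ and at accuracy $\kappa^{-3}$.

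**Keywords:** bilevel equilibria; Ky Fan inequality; pseudomonotonicity; Minty condition; ellipsoid method; oracle complexity

**AMS Subject Classifications:** 65K10; 90C33; 90C60

## 1. Introduction and motivation

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, let $\Omega\supset C$ be open and convex, and let $f:C\times\Omega\to\mathbb R$ vanish on the diagonal. Denote by $S$ the solution set of the equilibrium problem

$$\text{Find }x\in C\text{ such that }f(x,y)\ge0\quad\forall y\in C.\tag{EP}$$

Given a strongly monotone Lipschitz operator $G$, we select an equilibrium by solving

$$\text{Find }x^*\in S\text{ such that }\langle G(x^*),w-x^*\rangle\ge0\quad\forall w\in S.\tag{BP}$$

Dinh and Muu [1] treated the case $G(x)=x-x^g$, whose solution is the limit of Tikhonov regularization. They assumed pseudomonotonicity of $f$ only with respect to $S$. The regularized problems then have no useful monotonicity, so they worked with half-spaces of the type introduced by Solodov and Svaiter [2]. Convergent methods for general strongly monotone $G$ in related settings can be found in [3,4].

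Convergence leaves open how much work the selection takes. Rates for the gaps of the two levels have been obtained in [5–7], but they require a monotone lower level. For a single variational inequality with a Minty solution, Anagnostides, Farina, Sandholm and Zhang [8] gave an algorithm that is polynomial in $n$ and $\log(1/\varepsilon)$; see also [9]. To our knowledge, no such bound is known for (BP) under the monotonicity assumption of [1].

The difficulty is that an approximate equilibrium may be far from $S$. At such a point no half-space separating it from $S$ is available, and a cut with normal $G(x)$ may discard $x^*$. Averaging does not help, since approximate equilibria need not form a convex set. In the terminology of [10], we have only a semi-separation oracle for $S$.

We prove two results for Lipschitz bifunctions that are convex in the second variable and pseudomonotone with respect to $S$. Let $\kappa$ be the condition number of $G$.

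- Both gaps can be reduced to $\varepsilon$ with $e^{O(\kappa)}n^2\log^2(n/\varepsilon)$ queries for normalized data (Theorem 4.1). The oracle complexity is therefore polynomial for every fixed $\kappa$.
- The factor $e^{O(\kappa)}$ cannot be replaced by $e^{o(\kappa)}$, even if randomization and arbitrary polynomial factors in $n$ and $1/\varepsilon$ are allowed (Theorem 5.1).

The algorithm solves a sequence of nearest point problems of the type considered in [1]. It keeps all the approximate equilibria that it finds and retests them as new cuts arrive. The guess points are generated by an averaging rule with long memory. We show that, as long as every stored point fails its test, a computable residual is halved every $e^{O(\kappa)}$ iterations.

Section 2 fixes the assumptions. Section 3 treats the nearest point problem, and Section 4 contains the main algorithm. Section 5 constructs the hard examples.

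## 2. Preliminaries

We write $P_A$ for the projection onto a closed convex set $A$. We assume $n\ge2$ and $0<\varepsilon\le1$. All constants implicit in $O(\cdot)$ are absolute. After rescaling, $C$ lies in the unit ball and the Lipschitz constant of $G$ is one. Our assumptions, with a known $M\ge1$, are the following.

**(A1)** $|f(x,y)-f(x',y)|\le M\|x-x'\|$ for $x,x',y\in C$.

**(A2)** For $x\in C$, the function $f(x,\cdot)$ is convex on $\Omega$, and the elements of its subdifferential $\partial_2f(x,x)$ at $x$ have norm at most $M$.

**(A3)** $f$ is pseudomonotone with respect to $S$, that is, $f(x,w)\le0$ for $x\in C$ and $w\in S$.

**(A4)** $G:\mathbb R^n\to\mathbb R^n$ is $1$-Lipschitz and strongly monotone with known modulus $\mu=1/\kappa$.

The set $S$ is nonempty by Ky Fan's theorem, and it is closed and convex by [1, Lemma 2.2]. Hence (BP) has a unique solution.

**Definition 2.1.** A point $x\in C$ is an *$\varepsilon$-equilibrium* if $f(x,y)\ge-\varepsilon$ for all $y\in C$. An $\varepsilon$-equilibrium is an *$\varepsilon$-solution* of (BP) if

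$$\langle G(x),x-w\rangle-\mu\|x-w\|^2\le\varepsilon\quad\forall w\in S,\tag{2.1}$$

and a *weak $\varepsilon$-solution* if

$$\langle G(w),x-w\rangle\le\varepsilon\quad\forall w\in S.\tag{2.2}$$

Condition (2.1) bounds Fukushima's regularized gap [11]. By (A4) it implies (2.2), which bounds the outer gap used in [5–7]. We prove the upper bound for (2.1) and the lower bound for (2.2). As $\varepsilon\to0$, weak $\varepsilon$-solutions converge to $x^*$, by compactness and Minty's lemma. We claim no rate for this distance.

A *query* at $x\in C$ reveals the function $f(x,\cdot)$. Our algorithms use a query only to minimize this function over $C$ or to obtain one element of $\partial_2f(x,x)$. Arithmetic and projections are exact.

The next lemma is a quantitative form of the linesearch in [1,2].

**Lemma 2.1.** *Assume* (A1)–(A3) *and let $0<\rho\le\varepsilon^2/(16M^2)$. Given $v\in\mathbb R^n$, one projection and at most two queries yield one of the following:*

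(i) *confirmation that $P_C(v)$ is an $\varepsilon$-equilibrium within distance $\rho$ of $v$;*

(ii) *a closed half-space containing $S$ at distance at least $\rho$ from $v$.*

*Proof.* Let $x=P_C(v)$. If $\|v-x\|>\rho$, take $\{w:\langle v-x,w-x\rangle\le0\}$. Otherwise let $y$ minimize $f(x,\cdot)$ over $C$. If $f(x,y)\ge-\varepsilon$, then (i) holds.

In the remaining case put $t=\varepsilon/(4M)$ and $z=x+t(y-x)$, and take $g\in\partial_2f(z,z)$. Then

$$\langle g,y-z\rangle\le f(z,y)\le-\varepsilon+2Mt=-\varepsilon/2.$$

Hence $\langle g,x-z\rangle=\frac t{1-t}\langle g,z-y\rangle\ge\varepsilon^2/(8M)$. For $w\in S$ we have $\langle g,w-z\rangle\le f(z,w)\le0$. The half-space $\{w:\langle g,w-z\rangle\le0\}$ thus contains $S$ and lies at distance at least $2\rho$ from $x$. This gives (ii). ∎

## 3. An ellipsoid algorithm for the nearest point problem

We use the standard ellipsoid update [12]. Given an ellipsoid $E$ with centre $v$ and a vector $d\ne0$, it computes in $O(n^2)$ operations an ellipsoid containing $\{w\in E:\langle d,w-v\rangle\le0\}$, of volume at most $e^{-1/(2n+2)}\operatorname{vol}E$. The use of strict cuts to handle a Minty set without interior is due to [8]. We add the classical objective cuts.

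**Algorithm 1.** Given $x^g\in\mathbb R^n$, put

$$\rho=\min\Big\{\frac{\varepsilon^2}{16M^2},\ \frac{\mu\varepsilon}{8(1+\|x^g\|)}\Big\},\qquad A=[-1,1]^n.$$

Start from the ball of radius $2\sqrt n$ about the origin, and repeat the following steps $1+\lceil2n(n+1)\ln(2\sqrt n/\rho)\rceil$ times.

*Step 1.* Apply Lemma 2.1 to the current centre $v$.

*Step 2.* In case (i), record $P_C(v)$ and put $d=v-x^g$; leave the loop if $d=0$. In case (ii), intersect $A$ with the half-space and let $d$ be its outer normal.

*Step 3.* Update the ellipsoid using $d$.

Return $A$ and the recorded point $x$ nearest to $x^g$.

**Lemma 3.1.** *Under* (A1)–(A3), *Algorithm 1 returns a polytope $A\supset S$ and an $\varepsilon$-equilibrium $x$ with*

$$\|x-x^g\|^2\le\|P_A(x^g)-x^g\|^2+\mu\varepsilon/2.\tag{3.1}$$

*Proof.* Let $p=P_A(x^g)$ for the final $A$. We claim that a point is recorded and that $\|x-x^g\|\le\|p-x^g\|+2\rho$. This is clear if $d=0$ occurs.

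Otherwise consider the ball of radius $\rho$ about $p$. It lies in the first ellipsoid and has larger volume than the last, so one of its points $w$ is discarded at some step. This cannot happen in case (ii), where $p$ belongs to a half-space at distance at least $\rho$ from $v$. It therefore happens in case (i), and $\langle v-x^g,w-v\rangle>0$. Thus $\|v-x^g\|\le\|w-x^g\|$, which proves the claim.

Finally, $\|x-x^g\|^2-\|p-x^g\|^2\le4\rho\|x-x^g\|\le\mu\varepsilon/2$. ∎

The point $x$ need not belong to $A$, and neither $x$ nor $p$ need be close to $P_S(x^g)$. So Algorithm 1 does not provide an approximate projection onto $S$ in the usual sense.

## 4. Application to the bilevel problem

We first construct the averaging weights. Their purpose is to make an average over the past behave like a symmetric average over the past and the future.

**Lemma 4.1.** *There is an absolute constant $C_0\ge2$ with the following property. For every $\eta\in(0,1)$ one can construct $b_1,\dots,b_T\ge0$ such that $b_1\ge\eta^{-2}$, both $T$ and $b:=\sum_\tau b_\tau$ are at most $e^{O(1/\eta)}$, and the functions*

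$$D(\xi)=\sum_{\tau=1}^Tb_\tau(1-\cos\tau\xi),\qquad H(\xi)=\sum_{\tau=1}^Tb_\tau\sin\tau\xi$$

*satisfy*

$$H^2\le C_0D(1+D),\qquad H^2\le C_0\eta^2D(1+D)^3.\tag{4.1}$$

*Proof.* Let $h(t)=\min\{t,\ \eta\max(\sqrt t,t^2)\}$. This function is nondecreasing, and $h(\lambda t)\le\lambda^2h(t)$ for $\lambda\ge1$. Define

$$\theta_1=\Theta_1=\eta^2,\qquad\theta_{j+1}=h(\Theta_j),\qquad\Theta_{j+1}=\Theta_j+\theta_{j+1}.$$

Then $\Theta_{j+1}\le2\Theta_j$. Consequently $\theta_i\le h(\Theta_j)$ for $i\le j$, and $\theta_i\le4^{i-j}h(\Theta_j)$ for $i>j$.

While $\Theta_j\le1$, the number $\sqrt{\Theta_j}$ increases by at least $\eta/3$ per step. While $1\le\Theta_j\le1/\eta$, the number $1/\Theta_j$ decreases by at least $\eta/2$ per step. Afterwards $\theta_{j+1}=\Theta_j$ and $\Theta_j$ doubles. So the first index $J$ with $\theta_J\ge\eta^{-2}$ is $O(1/\eta)$. Put

$$W_j=8^{J-j}\quad(1\le j\le J),\qquad T=W_1,\qquad b_\tau=\sum_{j:\,W_j\ge\tau}\theta_j/W_j.$$

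Then $b_1\ge\theta_J$ and $b=\Theta_J\le2^J$.

It suffices to prove (4.1) for $0<\xi\le\pi$. For every positive integer $W$,

$$\Big|\frac1W\sum_{\tau=1}^W\sin\tau\xi\Big|\le\min\Big\{W\xi,\frac\pi{W\xi}\Big\},\qquad\frac1W\sum_{\tau=1}^W(1-\cos\tau\xi)\ge\frac{\min\{W\xi,1\}^2}{45}.$$

The bounds $|\sin t|\le|t|$ and $|\sum_{\tau\le W}e^{i\tau\xi}|\le\pi/\xi$ give the first inequality, and also the second when $W\xi\ge2\pi$. When $W\xi\le\pi$, the estimate $1-\cos t\ge2t^2/\pi^2$ gives the lower bound $(W\xi)^2/15$. When $\pi<W\xi<2\pi$, apply this bound to the first $\lfloor W/2\rfloor\ge W/3$ terms.

If $W_1\xi<1$, these inequalities give $D\ge\eta^2(W_1\xi)^2/45$ and $|H|\le2\eta^2W_1\xi$. Hence $H^2\le180\eta^2D$.

Otherwise let $j$ be the last index with $W_j\xi\ge1$. Then $D\ge\Theta_j/45$ and

$$|H|\le h(\Theta_j)\Big(\pi\sum_{k\ge0}8^{-k}+\sum_{k\ge1}4^k8^{1-k}\Big)\le12\cdot45^2\,h(D).$$

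Since $h(D)^2\le\min\{D^2,\eta^2D(1+D)^3\}$, the lemma holds with $C_0=(12\cdot45^2)^2$. ∎

For the rest of this section, fix these weights with

$$\eta=\frac\mu{64C_0},\qquad m=8\eta.$$

**Algorithm 2.** Put $s=1$, $z^1=0$, $K=[-1,1]^n$ and $X=\emptyset$.

*Step 1.* Run Algorithm 1 with $x^g=z^s-\frac\mu2G(z^s)$, obtaining $x^s$ and $A_s$. Compute

$$p^s=P_{A_s}(x^g),\qquad r^s=\tfrac2\mu(p^s-z^s),\qquad c^s=G(z^s)+r^s.$$

Add $x^s$ to $X$ and replace $K$ by $K\cap A_s$.

*Step 2.* If some $x\in X$ satisfies

$$\max_{w\in K}\big\{\langle G(x),x-w\rangle-\mu\|x-w\|^2\big\}\le\varepsilon,$$

return $x$ and stop.

*Step 3.* If $s>1$ and $\|r^s\|\le\frac12\|r^1\|$, begin a new cycle: give the current $z^s,x^s,A_s,p^s,r^s,c^s$ the index $1$ and put $s=1$. Keep $K$ and $X$.

*Step 4.* With the convention $z^t=z^1$ and $y^t=G(z^1)$ for $t\le0$, compute

$$y^s=\frac{c^s+\sum_\tau b_\tau y^{s-\tau}}{1+b},\qquad z^{s+1}=\frac1b\sum_\tau b_\tau z^{s+1-\tau}+\frac{y^s-G(z^s)}{mb}.\tag{4.2}$$

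Increase $s$ by one and go to Step 1.

**Remark 4.1.**

(i) Since $S\subset K$, a returned point is an $\varepsilon$-solution.

(ii) The maximum in Step 2 is attained at $P_K(x-G(x)/(2\mu))$.

(iii) We have $c^s=\frac2\mu(p^s-x^g)$. Hence, at iteration $s$ and at all later times,

$$\langle c^s,w-p^s\rangle\ge0\quad\forall w\in K.\tag{4.3}$$

In the next two lemmas we assume (A1)–(A4) and suppose that the test in Step 2 has just failed at iteration $N$ of a cycle. The set $K$ is the current polytope, and $\bar x$ is the solution of the variational inequality for $G$ on $K$. The algorithm does not compute $\bar x$.

**Lemma 4.2.** *For each $1\le s\le N$ there is $w^s\in K$ such that*

$$\langle c^s,w^s-p^s\rangle+\frac\varepsilon2\le\langle r^s,w^s-z^s\rangle-\frac\mu4\|r^s\|^2-\frac\mu4\|w^s-z^s\|^2.\tag{4.4}$$

*Moreover, $\|r^s\|^2\ge\mu\varepsilon/2$ and $\|z^s-\bar x\|\le10\kappa^2\|r^s\|$.*

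*Proof.* We omit the index $s$. Since $x$ fails the test, some $w\in K$ satisfies

$$\begin{aligned}\varepsilon&<\langle G(x),x-w\rangle-\mu\|x-w\|^2\\&\le\langle G(z),x-w\rangle+\frac1{2\mu}\|x-z\|^2-\frac\mu2\|x-w\|^2\\&\le\langle G(z),x-w\rangle+\frac1\mu\|x-z\|^2-\frac\mu4\|w-z\|^2.\end{aligned}$$

As a function of $x$, the last expression is $\|x-x^g\|^2/\mu$ plus a constant. By (3.1), replacing $x$ by $p$ lowers it by at most $\varepsilon/2$. Substituting $G(z)=c-r$ and $p-z=\mu r/2$ gives (4.4).

The right side of (4.4) is at most $\kappa\|r\|^2$, and the left side is at least $\varepsilon/2$ by (4.3). Therefore

$$\|r\|^2\ge\mu\varepsilon/2,\qquad\|w-z\|\le4\kappa\|r\|,\qquad\langle c,w-p\rangle\le\kappa\|r\|^2.$$

Using (4.3) at $\bar x$, we get $\langle c,w-\bar x\rangle\le\kappa\|r\|^2$. Also $\|G(w)-c\|\le5\kappa\|r\|$. Hence

$$\mu\|w-\bar x\|^2\le\langle G(w),w-\bar x\rangle\le\kappa\|r\|^2+5\kappa\|r\|\,\|w-\bar x\|.$$

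This gives $\|w-\bar x\|\le6\kappa^2\|r\|$, and the last assertion follows. ∎

The next lemma is the main estimate. Its proof uses a two-sided convolution as a multiplier, in the spirit of Zames and Falb [13]. This is permitted because each $w^s$ satisfies the cuts found after iteration $s$ as well as the earlier ones.

**Lemma 4.3.** *With $R=\|z^1-\bar x\|$, one has $\sum_{s=1}^N\|r^s\|^2\le b^2T\eta^{-2}R^2$.*

*Proof.* We first extend all sequences to $\mathbb Z$. Put $\bar c=G(\bar x)$.

- For $s\notin[1,N]$, put $c^s=\bar c$ and $p^s=w^s=\bar x$.
- Continue (4.2) for all positive $s$ with these $c^s$.
- Then redefine $z^s=\bar x$ and $y^s=\bar c$ for $s\le0$.
- Put $r^s=c^s-G(z^s)$ for every $s$.

Now (4.3) holds for all $s\in\mathbb Z$. So does (4.4) with the term $\varepsilon/2$ omitted. Indeed, for $s\notin[1,N]$ its left side is then zero, while $\langle r^s,\bar x-z^s\rangle\ge\mu\|\bar x-z^s\|^2$ and $\|r^s\|\le\|\bar x-z^s\|$.

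Denote by $\mathbf z,\mathbf y,\mathbf c,\mathbf g,\mathbf r$ the sequences with terms $z^s-\bar x$, $y^s-\bar c$, $c^s-\bar c$, $G(z^s)-\bar c$ and $r^s$. Thus $\mathbf c=\mathbf g+\mathbf r$. Norms and inner products of sequences are those of $\ell^2(\mathbb Z;\mathbb R^n)$. Let $(V\mathbf z)^s=\mathbf z^{s-1}$ and $B=\sum_\tau b_\tau(I-V^\tau)$. Then (4.2) reads

$$(I+B)\mathbf y=\mathbf c+\mathbf f_1,\qquad mB\mathbf z=V(\mathbf y-\mathbf g)+\mathbf f_2.\tag{4.5}$$

Here $\mathbf f_1^s=\sum_{\tau\ge s}b_\tau\mathbf g^1$ and $\mathbf f_2^s=m\sum_{\tau\ge s}b_\tau\mathbf z^1$ for $1\le s\le T$, and both vanish elsewhere. In particular $\|\mathbf f_1\|,\|\mathbf f_2\|\le b\sqrt T R$.

*Square summability.* Since $mb_1\ge1/\mu$, assumption (A4) gives $\|mb_1\mathbf z^s-\mathbf g^s\|\le(mb_1-\mu/2)\|\mathbf z^s\|$. Let $\|\cdot\|_k$ be the norm restricted to indices $s\le k$. From (4.5),

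$$(1+b)\|\mathbf y\|_k\le b\|\mathbf y\|_k+\|\mathbf c\|+\|\mathbf f_1\|,\qquad mb\|\mathbf z\|_k\le\Big(mb-\frac\mu2\Big)\|\mathbf z\|_k+\|\mathbf y\|_k+\|\mathbf f_2\|.$$

As $\mathbf c$ has finite support, all five sequences lie in $\ell^2$.

*Averaging the cuts.* The operator $B$ has Fourier symbol $D+iH$. We also write $D$ for the operator $(B+B^*)/2$. The identity

$$\langle\mathbf v,D\mathbf z\rangle=\frac12\sum_\tau b_\tau\sum_s\langle\mathbf v^s-\mathbf v^{s-\tau},\mathbf z^s-\mathbf z^{s-\tau}\rangle$$

and (A4) give

$$\langle\mathbf g,D\mathbf z\rangle\ge\mu\langle\mathbf z,D\mathbf z\rangle,\qquad\langle\mathbf g,D\mathbf g\rangle\le\langle\mathbf z,D\mathbf z\rangle.\tag{4.6}$$

We have $D=b(I-Q)$, where $Q$ is convolution with a probability vector. By the Neumann series, $\Pi=(I+D)^{-1}$ is also convolution with a probability vector.

Put $\mathbf u=\Pi\mathbf c$ and $\beta^s=\langle c^s,p^s-\bar x\rangle$. By (4.3), $\beta^t\le\langle c^t,w^s-\bar x\rangle$ for all $s,t$. Average over $t$ with the weights of $\Pi$, and then apply (4.4):

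$$\begin{aligned}(\Pi\beta)^s-\beta^s&\le\langle c^s,w^s-p^s\rangle+\langle\mathbf u^s-\mathbf c^s,w^s-\bar x\rangle\\&\le\langle\mathbf u^s-\mathbf c^s,\mathbf z^s\rangle+\langle\mathbf u^s-\mathbf g^s,w^s-z^s\rangle-\frac\mu4\|r^s\|^2-\frac\mu4\|w^s-z^s\|^2\\&\le\langle\mathbf u^s-\mathbf c^s,\mathbf z^s\rangle+\frac1\mu\|\mathbf u^s-\mathbf g^s\|^2-\frac\mu4\|r^s\|^2.\end{aligned}$$

The sequence $\beta$ has finite support, so the left sides sum to zero. Since $\mathbf c-\mathbf u=D\mathbf u$, we obtain

$$\langle\mathbf u,D\mathbf z\rangle+\frac\mu4\|\mathbf r\|^2\le\frac1\mu\|\mathbf u-\mathbf g\|^2.\tag{4.7}$$

*Comparison with the recursion.* Put $\mathcal E=\|\mathbf r\|^2+\langle\mathbf z,D\mathbf z\rangle$ and $\mathbf e=\mathbf u-\mathbf g-mB\mathbf z$. By (4.5),

$$\mathbf e=\big[\Pi-V(I+B)^{-1}\big]\mathbf c-(I-V)\mathbf g-V(I+B)^{-1}\mathbf f_1-\mathbf f_2.$$

From $b_1\ge\eta^{-2}$ we get $|1-e^{-i\xi}|^2\le2\eta^2D(\xi)$. Together with (4.1), this bounds the modulus of the symbol of the bracket by

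$$\frac{|1-e^{-i\xi}|}{1+D}+\frac{|H|}{(1+D)^2}\le2\eta\sqrt{C_0}\,\sqrt{\frac D{1+D}}.$$

Using Parseval's identity, $\mathbf c=\mathbf r+\mathbf g$, (4.6) and $\|(I+B)^{-1}\|\le1$, we find

$$\|\mathbf e\|\le\eta\sqrt{C_0}\big(2\|\mathbf r\|+3\langle\mathbf z,D\mathbf z\rangle^{1/2}\big)+2b\sqrt TR.$$

Consequently

$$\|\mathbf e\|^2\le32C_0\eta^2\mathcal E+8b^2TR^2.\tag{4.8}$$

*Conclusion.* The operator $B-D$ is skew-adjoint and commutes with $D$, so $\langle B\mathbf z,D\mathbf z\rangle=\|D\mathbf z\|^2$. Hence, by (4.6),

$$\langle\mathbf u,D\mathbf z\rangle\ge\mu\langle\mathbf z,D\mathbf z\rangle+\frac m2\|D\mathbf z\|^2-\frac{\|\mathbf e\|^2}{2m}.$$

The first inequality in (4.1) gives $\|B\mathbf z\|^2\le2C_0(\|D\mathbf z\|^2+\langle\mathbf z,D\mathbf z\rangle)$. Since $m=\mu/(8C_0)$,

$$\frac1\mu\|\mathbf u-\mathbf g\|^2\le\frac m2\big(\|D\mathbf z\|^2+\langle\mathbf z,D\mathbf z\rangle\big)+\frac2\mu\|\mathbf e\|^2.$$

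Inserting these two estimates into (4.7) yields $\mu\mathcal E/4\le\|\mathbf e\|^2/m$, that is, $128C_0\eta^2\mathcal E\le\|\mathbf e\|^2$. With (4.8) this gives $\mathcal E\le b^2T\eta^{-2}R^2$. ∎

**Theorem 4.1.** *Assume* (A1)–(A4), *with $C$ contained in the unit ball, and put*

$$\Lambda=\ln\frac{2nM(1+\|G(0)\|)}\varepsilon.$$

*Algorithm 2 returns an $\varepsilon$-solution of* (BP) *after at most $e^{O(\kappa)}\Lambda$ iterations and $e^{O(\kappa)}n^2\Lambda^2$ queries. Its other work consists of $e^{O(\kappa)}(n\Lambda)^{O(1)}$ arithmetic operations, evaluations of $G$, projections onto $C$, and projections onto polytopes given by at most $e^{O(\kappa)}n^2\Lambda^2$ inequalities.*

*Proof.* Suppose that a cycle passes $N$ iterations without stopping or restarting. Lemmas 4.2 and 4.3 give $r^1\ne0$ and

$$\frac N4\|r^1\|^2\le\sum_{s=1}^N\|r^s\|^2\le100\kappa^4b^2T\eta^{-2}\|r^1\|^2.$$

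Thus every cycle has length at most $e^{O(\kappa)}$.

In the first cycle $\|r^1\|\le2\kappa\sqrt n$. Each restart at least halves this number, and it remains at least $\sqrt{\mu\varepsilon/2}$ until the algorithm stops. So there are $O(\ln(2n\kappa/\varepsilon))$ cycles. This proves the bound on the iterations, and the output is correct by Remark 4.1.

It remains to bound the guess points. Every cycle starts with $\|z^1\|\le\|p^1\|+\frac\mu2\|r^1\|\le2\sqrt n$. Put $\Gamma=\sqrt n+\|G(0)\|$. Then $\|c^s\|\le3\kappa(\Gamma+\|z^s\|)$. Since $mb\ge1$, formula (4.2) shows that the maximum of $\Gamma$ and the norms of the $y^t,z^t$ of the cycle grows by a factor $O(\kappa)$ per iteration. Hence $\ln(1+\|x^g\|)\le e^{O(\kappa)}\Lambda$ throughout.

Each call of Algorithm 1 therefore takes at most $e^{O(\kappa)}n^2\Lambda$ steps, and each step uses at most two queries and adds at most one inequality. The stated bounds follow. ∎

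**Remark 4.2.** The proof uses only that $S$ is a nonempty subset of $C$ with $f(x,w)\le0$ for all $x\in C$ and $w\in S$. Without (A3), the theorem therefore holds with $S$ replaced by the set of Minty solutions of (EP), provided that this set is nonempty.

## 5. Examples with exponential complexity

Let $\kappa\ge25600$ and $\mu=1/\kappa$. In this section put

$$\ell=\lfloor\kappa/25600\rfloor,\qquad N=2^\ell,\qquad\gamma=\frac1{3200\ell}\ge8\mu.$$

On a complex space, $(\cdot,\cdot)$ is the Hermitian product, linear in the second argument, and $\langle\cdot,\cdot\rangle$ is its real part. For even $n$ we identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Then

$$G(x)=\big(\mu+i\sqrt{1-\mu^2}\big)x\tag{5.1}$$

satisfies (A4).

The margin of order $1/\log N$ in the next lemma reflects the logarithmic norm of triangular truncation [14].

**Lemma 5.1.** *There are a finite-dimensional complex space, an orthonormal basis of it containing vectors $e_0,\dots,e_N$, and vectors $c_t,y_t$ $(0\le t<N)$ of norm at most $1/5$ such that:*

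(i) *$\langle c_t,y_s\rangle\ge2\gamma$ and $\langle c_t,e_0\rangle=1/20$ for all $s,t$;*

(ii) *$c_t$ has no component along $e_j$ for $j>t+1$;*

(iii) *$c_t-iy_t$ is a combination of the $e_j$ with $j>t$, and the moduli of its coefficients sum to at most $\sqrt\ell/5$.*

*Proof.* The function $\tau\mapsto(1-i\tau)^{-1/\ell}$ is the characteristic function of a gamma distribution, so it is positive definite. Choose unit vectors $v_t$, Hermitian-orthogonal to all $e_j$, with $(v_t,v_s)=(1-i(s-t))^{-1/\ell}$. Then

$$\operatorname{Im}(v_t,v_s)=|1-i(s-t)|^{-1/\ell}\sin\frac{\arctan(s-t)}\ell.$$

This is always at least $-2/\ell$. For $s>t$ it is at least $1/(4\ell)$, because $|1-i(s-t)|\le N$.

Define

$$I_t=\{2^k\lfloor t/2^k\rfloor:0\le k<\ell\}\setminus\{0\},\qquad J_t=\{2^k(\lfloor t/2^k\rfloor+1):0\le k<\ell\}.$$

Then $I_t\subset[1,t]$ and $t+1\in J_t\subset[t+1,N]$. If $s<t$, the highest binary digit in which they differ gives an element of $I_t\cap J_s$. Put

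$$h_t=e_0+v_t+\ell^{-1/2}\sum_{j\in I_t}e_j,\qquad20c_t=h_t+\ell^{-1/2}e_{t+1},\qquad20y_t=-ih_t+3\ell^{-1/2}\sum_{j\in J_t}e_j.$$

We obtain

$$400\langle c_t,y_s\rangle=\operatorname{Im}(v_t,v_s)+\frac3\ell\big|(I_t\cup\{t+1\})\cap J_s\big|\ge\frac1{4\ell}.$$

The other assertions follow directly from the definitions. ∎

We hide these vectors by a random embedding, a standard device in oracle lower bounds; see [15].

**Theorem 5.1.** *Let $\kappa\ge25600$, let $n\ge\kappa^4$ be even, and let $0<\varepsilon\le\kappa^{-3}$. Let $C$ be the unit ball and let $G$ be given by* (5.1). *For every randomized algorithm making fewer than $2^{\lfloor\kappa/25600\rfloor}$ queries, there is a $1$-Lipschitz map $F:C\to\mathbb R^n$ with the following properties. The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies* (A1)–(A3) *with $M=4$, and the algorithm returns a weak $\varepsilon$-solution with probability at most $1/4$.*

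*Proof.* Write $\mathbb R^n=\mathbb C^d\oplus\mathbb Ce_*$, where $d=n/2-1$ and $\|e_*\|=1$. Put

$$\vartheta=\frac\gamma{2\sqrt\ell},\qquad\rho=\frac\vartheta{32\ell},\qquad\zeta=2^{-N-5}\rho.$$

Let $U$ be the complex linear map sending the basis vectors of Lemma 5.1 to independent circular Gaussian vectors in $\mathbb C^d$ with covariance $I/d$. Independently, let $\xi$ be uniform on $[0,\rho]$.

Call $U$ *good* if it changes all real inner products among the $e_j,c_t,y_t$ by at most $\gamma$. For a unit vector $v$, the chi-square bound [16, Example 2.11] gives

$$\Pr\big(|\|Uv\|^2-1|>\gamma\big)\le2e^{-d\gamma^2/4}.$$

Since $d\gamma^2\ge\kappa^2$, polarization shows that $U$ is good except with probability at most $4(3N+1)^2e^{-\kappa^2/4}\le1/16$. For good $U$,

$$\|Uc_t\|,\|Uy_t\|\le\tfrac14,\qquad\|Ue_j\|\le2,\qquad\langle Uc_t,Uy_s\rangle\ge\gamma,\qquad\langle Uc_t,Ue_0\rangle\ge\tfrac1{25}.$$

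*The instance.* Let $[t]_a^b$ be the projection of $t$ onto $[a,b]$. Define $a_0=1$ and

$$a_j(x)=\big[\,|(Ue_j,x)|/\vartheta-1\,\big]_0^1\quad(1\le j\le N).$$

For $0\le t\le N$, with an empty maximum equal to zero, put

$$\pi_t=\min\Big\{a_t,\ 1-\max_{j>t}a_j\Big\},\qquad\omega_t=\pi_t^{2\ell}\Big/\sum_{j=0}^N\pi_j^{2\ell}.$$

The last $t$ with $a_t\ge1/2$ has $\pi_t\ge1/2$, so the weights $\omega_t$ are well defined.

Let $q_t=Uy_t+\xi e_*$ and $S_0=\operatorname{conv}\{q_0,\dots,q_{N-1}\}$. Define $F=(F_1+F_2+F_3)/4$, where

$$\begin{aligned}F_1(x)&=-\sum_{t<N}\omega_t(x)\,\big[\gamma-\langle Uc_t,x\rangle\big]_0^\rho\;Uc_t,\\F_2(x)&=\big[\langle e_*,x\rangle-\xi\big]_{-\zeta}^{\zeta}\;e_*,\\F_3(x)&=\max\big\{0,\ \zeta-|\langle e_*,x\rangle-\xi|\big\}\,\big(x-P_{S_0}(x)\big).\end{aligned}$$

Suppose that $U$ is good. Then $\|q_t\|\le1/2$, and each $\pi_t$ is $(2/\vartheta)$-Lipschitz. Hölder's inequality gives

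$$\sum_t\pi_t^{2\ell-1}\Big/\sum_t\pi_t^{2\ell}\le2(N+1)^{1/(2\ell)}\le4.$$

Differentiating along segments, we obtain $\sum_t|\omega_t(x)-\omega_t(x')|\le(32\ell/\vartheta)\|x-x'\|=\|x-x'\|/\rho$. It follows that $F_1,F_2,F_3$ have Lipschitz constants at most $1,1,2$ on $C$. So $F$ is $1$-Lipschitz.

Each $F_k$ vanishes on $S_0$ and satisfies $\langle F_k(x),x-w\rangle\ge0$ for $x\in C$ and $w\in S_0$. If $x\notin S_0$ and $w=P_{S_0}(x)$, this inequality is strict for $F_2$ when $\langle e_*,x\rangle\ne\xi$, and for $F_3$ otherwise. Hence $S=S_0$ and (A3) holds. Since $\|F\|\le2$, (A1) and (A2) hold with $M=4$.

*Points that are not solutions.* Still assuming that $U$ is good, let $x\in C$ satisfy

$$a_N(x)=0,\qquad|\langle e_*,x\rangle-\xi|\ge\zeta.\tag{5.2}$$

We show that $x$ is not a weak $\varepsilon$-solution. Suppose that (2.2) holds. Taking $w=q_t$ and using $\|G(w)-iw\|\le2\mu\|w\|$, we get

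$$\langle iUy_t,x\rangle\le\varepsilon+2\mu+\rho.$$

If $\omega_t(x)>0$, then $t<N$ and $|(Ue_j,x)|<2\vartheta$ for all $j>t$. By Lemma 5.1(iii),

$$\langle Uc_t,x\rangle\le\varepsilon+2\mu+\rho+\gamma/5\le\gamma-\rho.$$

Thus $F_1(x)=-\rho\sum_{t<N}\omega_t(x)Uc_t$, where the weights sum to one. Moreover $F_3(x)=0$ and $F_2(x)\perp Ue_0$. Hence $\langle F(x),Ue_0\rangle\le-\rho/100$. The point $y=q_0+Ue_0/4$ belongs to $C$, and

$$f(x,y)\le-\frac\rho{400}=-\frac\gamma{25600\,\ell^{3/2}}<-\kappa^{-3}.$$

So $x$ is not an $\varepsilon$-equilibrium.

*The queries.* We may assume that the output lies in $C$. Count it as a last query and pad the run to exactly $N$ queries. Consider a modified run $x^1,\dots,x^N$, in which query $k$ is answered by the formula for $F$ with three changes:

- $a_j$ is replaced by $0$ for $j\ge k$;
- $F_2$ is replaced by $\pm\zeta e_*$, according to the sign of $\langle e_*,x^k\rangle-\xi$;
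- $F_3$ is replaced by $0$.

By Lemma 5.1(ii), this answer does not involve $Ue_j$ for $j>k$. Hence $x^k$ is independent of $Ue_j$ for $j\ge k$, and for such $j$

$$\Pr\big(|(Ue_j,x^k)|>\vartheta\big)\le e^{-d\vartheta^2}\le e^{-\kappa}.$$

The union of these events has probability at most $N^2e^{-\kappa}\le1/16$.

For fixed $U$ and a fixed random seed, the modified run depends on $\xi$ through one bit per query. It thus has fewer than $2^N$ possible query points. The probability that $|\langle e_*,x^k\rangle-\xi|<\zeta$ for some $k$ is therefore at most $2^{N+1}\zeta/\rho=1/16$.

With probability at least $3/4$, the map $U$ is good and none of these events occurs. By induction on $k$, the modified and true runs then coincide, and the output satisfies (5.2). Averaging over $(U,\xi)$ gives an instance with good $U$ on which the algorithm fails with probability at least $3/4$. ∎

For $n=2\lceil\kappa^4/2\rceil$, $\varepsilon=\kappa^{-3}$, $M=4$ and $G(0)=0$, Theorems 4.1 and 5.1 show that the deterministic and the randomized query complexities are both $e^{\Theta(\kappa)}$. In particular, no algorithm for this class uses a number of queries polynomial in $n$, $\kappa$ and $1/\varepsilon$ together.

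## 6. Conclusion

Under (A1)–(A4), an approximate solution of (BP) can be obtained from $e^{O(\kappa)}\Lambda$ approximate nearest point problems. This gives oracle complexity polynomial in the dimension and the number of accuracy digits for every fixed condition number, and the exponential dependence on the condition number cannot be avoided.

The constants have not been optimized, and we have not analysed rounding errors. The lower bound concerns pseudomonotonicity with respect to the solution set. We make no such claim for the smaller class of bifunctions that are pseudomonotone on all of $C$.
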